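\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\operatorname{\mathbf{P}}}
\newcommand{\EE}{\operatorname{\mathbf{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hot}{\mathrm{hot}}
\newcommand{\live}{\mathrm{live}}

\begin{document}

\title{The Ten Thousand dice game with many dice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the solitaire Ten Thousand game solved by Crocce and Mordecki, with the same rules and scoring combinations but with $N$ dice instead of five. We prove that its value is $\kappa N(81/80)^N(1+O(1/N))$ for a constant $\kappa>0$. The value is only of order $N$ if the player must set aside all scoring dice. For every $N\geq 9$ the critical threshold is attained with eight dice in hand, and we express it exactly through the value of a finite control problem. When both $N$ and the number of dice in hand are large, it is optimal to set aside as few dice as possible. We also treat other scoring tables, assuming a balance condition and that some face scores by itself. Each table defines a random walk on an abelian group. If the group is not trivial, the value is superlinear in $N$ exactly when this walk is recurrent.
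\end{abstract}

\section{Introduction}\label{section:intro}

Probability theory began by counting the outcomes of a few dice, and found its first limit theorems by asking what happens when there are many. We put the second question to the game known as Ten Thousand, or Farkle.

In a turn of this game the player rolls five dice and sets aside some scoring ones: single 1s, single 5s, or three of a kind. She then either banks her score or rolls the remaining dice. A roll in which nothing scores makes her lose the score of the turn. A roll in which everything scores, called \emph{hot dice}, gives her all the dice back.

Crocce and Mordecki \cite{CM} solved the problem of maximizing the expected score of one turn. Measuring scores in chips of 50 points, they showed that one should always stop from 56 chips on, and obtained the value $5.872$ by a backward algorithm. A distinctive action in their model is to \emph{resign} scoring dice, that is, to give up their points in order to roll them again. Without it the value is $5.576$, so with five dice resigning adds about five per cent.

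In this paper we ask what the game, and the right to resign, are worth with $N$ dice. One roll yields about $10N/3$ chips, and one might expect a value of order $N$. This is correct if resigning is forbidden. With resigning, the value $V_N$ satisfies
\[
V_N=\kappa\, N\left(\frac{81}{80}\right)^{N}\left(1+O(1/N)\right),\qquad 2.6<\kappa<5.2 .
\]
The reason is that a roll is hot when the numbers of 2s, 3s, 4s and 6s are all multiples of three. The probability of this does not tend to zero, but to $1/81$. A player who sets aside one die at a time has almost $N$ attempts at it before running any risk. We show that this way of playing is exactly optimal when $N$ and the number of dice in hand are large. We also find the threshold that replaces the number 56, and the scaling limit of the value function. For other scoring tables the same mechanism gives linear, polynomial, stretched exponential and exponential growth. For a common house rule it gives growth like $(6/5)^{N^2/2}$ on the logarithmic scale.

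The work we know on this family of games keeps the number of dice fixed. For Pig, which uses one die, Roters \cite{Roters} and Haigh and Roters \cite{HR} solve solitaire problems, and Neller and Presser \cite{NP} solve the two-player game; see \cite{CM2} for a general die. Busche and Neller \cite{BN} compute optimal play for two-player Farkle, as well as the strategy that maximizes the expected score. In a general finite Markov decision process with non-negative weights, the safest strategy is known to become optimal once the accumulated weight passes a \emph{saturation point}; see Piribauer and Baier \cite{PB} and the references there. Our threshold is such a point, determined exactly.

The closest results with a growing number of pieces concern coins. Following a question of Breitner, van Doorn \cite{vD} maximizes the number of heads when at least one coin must be set aside after each toss. Pfaffelhuber \cite{Pf} maximizes the probability of ending with heads only. Both find that, for sufficiently favourable coins, one should set aside a single coin unless all show heads. So the idea of keeping just one piece is already present in these papers. In their games, however, the coins never come back, there is no score to lose by continuing, and the value is at most the number of coins. We have found no earlier study of Ten Thousand as the number of dice grows.

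Section \ref{section:rules} gives the rules and Section \ref{section:model} the control problem. The main result is stated and proved in Section \ref{section:main}. Section \ref{section:other} deals with limited resigning and with other scoring tables, and Section \ref{section:final} concludes. Two computations are left to an appendix.

\section{Ten Thousand with $N$ dice}\label{section:rules}

We write $c,C$ for positive constants that may change from line to line, and $x\asymp y$ for $cy\leq x\leq Cy$. These constants, and those in $O(\cdot)$, are absolute. The only exception is for general scoring tables, where they depend on the table. Throughout,
\[
\rho=80/81,\qquad \mu=10/3 .
\]

\subsection{One roll}

The outcome of a roll is the vector $k\in\Z_+^6$ that counts the dice showing each face. We put $|k|=k_1+\dots+k_6$ and denote the unit vectors by $e_1,\dots,e_6$. The scoring combinations are those of \cite{CM}:
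\[
\begin{array}{l|cccccccc}
\text{Combination}&e_5&e_1&3e_2&3e_3&3e_4&3e_5&3e_6&3e_1\\ \hline
\text{Chips}&1&2&4&6&8&10&12&20
\end{array}
\]
Disjoint combinations add their scores, so that six 2s count as two triples. The set of sums of combinations is
\[
\cS=\{j\in\Z_+^6\colon j_2\equiv j_3\equiv j_4\equiv j_6\equiv 0 \pmod 3\}.
\]
The score $s(j)$ of $j\in\cS$ is the largest total over its decompositions into combinations. It satisfies
\begin{equation}\label{eq:score}
|j|\leq s(j)\leq 7|j|,\qquad s(j)=a\cdot j+O(1),\qquad a=\tfrac13(20,4,6,8,10,12).
\end{equation}
The mean of the coordinates of $a$ is $\mu$.

Let $J(k)=\{j\in\cS\colon j\neq 0,\ j\leq k\}$, with the coordinatewise order. The outcome $k$ is \emph{hot} if $k\in\cS$, a \emph{bust} if $J(k)$ is empty, and \emph{live} otherwise.

Let $X$ be the outcome of rolling $n$ fair dice. Denote by $h_n$ and $b_n$ the probabilities that $X$ is hot and that it is a bust. Denote by $m_n$ the expectation of $\max_{j\in J(X)}s(j)$, counted as $0$ on a bust. A bust has no 1, no 5, and at most two dice of each other face. Hence $b_n=0$ for $n\geq 9$, and $6^nb_n$ is $n!$ times the coefficient of $z^n$ in $(1+z+z^2/2)^4$. For $n\leq 8$, a hot roll has $0$, $3$ or $6$ dice outside $\{1,5\}$, so
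\[
6^nh_n=2^n+4\binom n3 2^{n-3}+124\binom n6 2^{n-6}.
\]
These numbers are listed in Table \ref{table:freq}. Finally,
\begin{equation}\label{eq:mn}
m_n=n/2+51\EE\lfloor X_1/3\rfloor ,\qquad 6^8m_8=18307296,
\end{equation}
where $51=14+7+4+6+8+12$ is the sum of the extra chips given by the six triples.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|rrrrrrrr}
$n$&1&2&3&4&5&6&7&8\\ \hline
$6^nh_n$&2&4&12&48&192&828&4104&21312\\
$6^nb_n$&4&16&60&204&600&1440&2520&2520
\end{tabular}
\end{center}
\caption{Frequencies of hot rolls and busts. In this range $h_n$ and $b_n$ decrease, and the largest ratio is $h_8/b_8=296/35$.}
\label{table:freq}
\end{table}

For large $n$ we use Fourier inversion on $(\Z/3\Z)^4$. The mean of a non-trivial character over one die is $(2+\zeta_2+\zeta_3+\zeta_4+\zeta_6)/6$, where the $\zeta_t$ are cube roots of unity, not all equal to $1$. Its modulus is at most $(3+\sqrt3)/6<4/5$. Therefore
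\begin{equation}\label{eq:equi}
\left|\PP\big((X_2,X_3,X_4,X_6)\equiv y \bmod 3\big)-\tfrac1{81}\right|\leq(4/5)^n\quad\text{for every }y .
\end{equation}
In particular $|h_n-1/81|\leq(4/5)^n$. Since $0<h_n<1$ for all $n$, the sequence $h_n$ is bounded away from $0$ and $1$, and
\begin{equation}\label{eq:Pn}
P_n:=\prod_{m=1}^n(1-h_m)\asymp\rho^n .
\end{equation}
Moreover $\EE[X_t\one_{\hot}]=\frac n6\PP(X'+e_t\in\cS)$, where $X'$ is a roll of $n-1$ dice. So \eqref{eq:score} and \eqref{eq:equi} give
\begin{equation}\label{eq:hotscore}
\EE[s(X)\one_{\hot}]=\mu n h_n+O(1).
\end{equation}

\subsection{The turn}

The player starts with no chips and $N$ dice. After rolling $n$ dice with outcome $k$, she is in one of three situations.
\begin{itemize}
\item[(i)] If $k$ is a bust, the game ends and she receives nothing.
\item[(ii)] If $k$ is hot, she adds $s(k)$ to her score and has $N$ dice in hand again.
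\item[(iii)] If $k$ is live, she chooses $j\in J(k)$ to set aside, adds $s(j)$ to her score, and has $n-|j|$ dice in hand.
\end{itemize}
In cases (ii) and (iii) she then either stops and receives her score, or rolls the dice in hand. For $N=5$ this is the game of \cite{CM}. As in that paper, nothing can be resigned from a hot roll.

\section{Mathematical model}\label{section:model}

\subsection{States and Dynamic Programming Equation}

We observe the game when the player must decide whether to roll. A state is a pair $(\tau,n)$, where $\tau\geq0$ is the score and $1\leq n\leq N$ is the number of dice in hand. It is convenient to allow real $\tau$. Let $V(\tau,n)$ be the supremum of the expected reward over all strategies, and put
\[
W(\tau)=V(\tau,N),\qquad V_N=W(0).
\]
Rewards are non-negative, and each step has finitely many actions and outcomes. Hence (see Blackwell \cite{Bl}) $V$ is the smallest non-negative solution of the Dynamic Programming Equation (DPE)
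\begin{equation}\label{eq:dpe}
V(\tau,n)=\tau\vee\EE\Big[\one_{\hot}V(\tau+s(X),N)+\one_{\live}\max_{j\in J(X)}V(\tau+s(j),n-|j|)\Big].
\end{equation}

A \emph{round} is the part of the game from a given state until the first hot roll, stop or bust. We denote these three endings by $H$, $S$ and $B$. The number of dice decreases during a round. So induction on $n$ gives, for any strategy in a round that begins with $n$ dice,
\begin{equation}\label{eq:fail}
\PP(H^c)\geq P_n .
\end{equation}
The number of rounds thus has a geometric tail, uniformly over strategies. A round yields at most $7N$ chips, so $V(\tau,n)\leq\tau+7N/P_N$. It follows that the expected value remaining after $i$ rounds tends to zero as $i\to\infty$. Consequently any strategy that attains the maxima in \eqref{eq:dpe} is optimal.

If a strategy is regarded as a function of the past rolls, its expected reward is affine in the initial score, with slope in $[0,1]$. Hence $V(\cdot,n)$ is convex, non-decreasing and $1$-Lipschitz. We write $W'$ for the right derivative of $W$.

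Let $Y$ be the score gained in a round. Iterating \eqref{eq:dpe} until the round ends gives
\begin{equation}\label{eq:round}
V(\tau,n)=\max_\sigma\EE^\sigma\big[\one_HW(\tau+Y)+\one_S(\tau+Y)\big].
\end{equation}
Here $\sigma$ ranges over the finitely many pure strategies for a round that begins with $n$ dice.

\subsection{Two auxiliary problems}

The first problem has no risk. Let $N\geq9$, and call a strategy \emph{cautious} if it stops whenever at most eight dice are in hand. Such a strategy never busts. The largest expected gain $G_n$ of a cautious strategy started with $n$ dice depends on $N$, but not on $\tau$. We have $G_n=0$ for $n\leq8$, and
\begin{equation}\label{eq:G}
G_n=\EE\Big[\one_{\hot}\big(s(X)+G_N\big)+\one_{\live}\max_{j\in J(X)}\big(s(j)+G_{n-|j|}\big)\Big]>0
\end{equation}
for $9\leq n\leq N$. This is a transient control problem with $N-8$ non-terminal states. We write $g_N=G_N$.

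The second problem has no scores and does not involve $N$. In one round, charge $1$ for a bust, $\theta\in[0,1]$ for stopping, and nothing for hot dice. The expected loss and its minimum are
\[
L_\theta(\sigma)=\theta\PP^\sigma(S)+\PP^\sigma(B),\qquad \ell_n(\theta)=\min_\sigma L_\theta(\sigma).
\]
The function $\ell_n$ is concave and non-decreasing, and
\begin{equation}\label{eq:ell}
\ell_n(\theta)=\theta\wedge\Big(b_n+\EE\big[\one_{\live}\min_{j\in J(X)}\ell_{n-|j|}(\theta)\big]\Big).
\end{equation}
We also need the smallest probability $q_n$ of coming down to eight dice or fewer before a hot roll, for a player who keeps rolling:
\begin{equation}\label{eq:q}
q_n=1\quad(n\leq8),\qquad q_n=\EE\big[\one_{\live}\min_{j\in J(X)}q_{n-|j|}\big]\quad(n\geq9).
\end{equation}

\section{Main result}\label{section:main}

The statement involves the limits
\[
K=\lim_{n\to\infty}q_n\rho^{-n},\qquad \lambda(\theta)=\lim_{n\to\infty}\ell_n(\theta)/q_n,
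\]
and the solution $v$ on $[0,\infty)$ of
\begin{equation}\label{eq:ode}
v'(x)=v(x)\,\lambda\!\left(1-\frac{x}{v(x)}\right),\qquad v(x)=x+1\ \text{ for }x\geq \frac{296}{35}.
\end{equation}
Lemmas \ref{lem:loss} and \ref{lem:ode} show that these objects are well defined.

\begin{thm}\label{teo}
{\rm(a)} Let $N\geq9$ and
\[
t_N=\frac{296}{35}\,g_N+\frac{36324}{5}.
\]
For $\tau\geq t_N$ we have $V(\tau,n)=\tau+G_n$, and stopping is optimal if and only if $n\leq8$. For $\tau<t_N$, stopping with eight dice in hand is not optimal.

{\rm(b)} As $N\to\infty$,
\[
g_N=\frac{10}{3K}\,N\left(\frac{81}{80}\right)^N\big(1+O(1/N)\big),\qquad
\sup_{x\geq0}\left|\frac{V(xg_N,N)}{g_N}-v(x)\right|=O(1/N).
\]
In particular $V_N=\kappa N(81/80)^N(1+O(1/N))$, where $\kappa=10v(0)/(3K)$ lies between $2.6$ and $5.2$.

{\rm(c)} There are $n_0$ and $N_0$ such that the following holds for all $N\geq N_0$ and all scores $\tau$. After a live roll of $n\geq n_0$ dice, it is optimal to set aside a single 1 if there is one, otherwise a single 5 if there is one, and otherwise only the highest triple, and then to roll. Setting aside more dice is strictly worse.
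\end{thm}

\begin{remark}
The number 56 in \cite{CM} is $\lceil m_5/b_5\rceil$, and comes from the state with all dice in hand. That computation has no counterpart for $N\geq 9$, because $b_N=0$. Part (a) restores a finite exact algorithm. One solves the finite problem \eqref{eq:G}, for instance by policy iteration, and then applies \eqref{eq:dpe} for $\tau=\lceil t_N\rceil-1,\dots,0$.
\end{remark}

We prove the theorem after five lemmas. The key one is Lemma \ref{lem:round}. It says that, up to a bounded error, the player can ignore the scores within a round and simply minimize the loss.

\begin{lemma}\label{lem:loss}
Let $\theta_0=35/331$ and $\varepsilon=0.81$. The following statements hold uniformly in $\theta\in(0,1]$.
\begin{itemize}
\item[\rm(i)] $\frac58\theta q_n\leq\ell_n(\theta)\leq\theta q_n$, with equality on the right if $\theta\leq\theta_0$. Also $\ell_n(1)\leq(1-h_8)q_n$ and $q_n\asymp\rho^n$.
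\item[\rm(ii)] There is $m_0\geq9$ such that $\ell_{n-i}(\theta)\geq(1+ci)\,\ell_n(\theta)$ for $n\geq m_0$ and $1\leq i<n$.
\item[\rm(iii)] The limits $K$ and $\lambda(\theta)$ exist and are positive, and both are approached with relative error $O(\varepsilon^n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $n\geq9$ we have $b_n=0$, so the minimum with $\theta$ in \eqref{eq:ell} is superfluous. Then $\ell_n$ obeys the recursion \eqref{eq:q}, which is monotone and homogeneous. It is therefore enough to compare $\ell_n$ with $q_n$ for $n\leq8$.

Clearly $\ell_n(\theta)\leq\theta$ and $\ell_n(1)\leq1-h_n\leq1-h_8$. By Table \ref{table:freq}, $b_n/(b_n+h_n)\geq\theta_0$. So for $\theta\leq\theta_0$ we have $b_n+(1-b_n-h_n)\theta\geq\theta$, and $\ell_n(\theta)=\theta$ by induction.

For the lower bound, note that $\ell_n(\theta)\geq\theta\ell_n(1)$. For $n\leq5$ we have $b_n\geq2h_n$, that is, $b_n+\frac23(1-b_n-h_n)\geq\frac23$. Induction gives $\ell_n(1)\geq\frac23$ in this range. In general $\ell_n(1)\geq(1-h_n)\min_{m<n}\ell_m(1)$. As $h_6+h_7+h_8<\frac1{16}$, we get $\ell_n(1)\geq\frac58$ for $n\leq8$.

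Next, $q_n\geq\ell_n(1)\geq P_n$ by \eqref{eq:fail}. A roll contains no 1 and no 5 with probability $(2/3)^n$. Setting aside one die whenever possible therefore gives
\begin{equation}\label{eq:qupper}
q_n\leq(1-h_n)q_{n-1}+(2/3)^n\qquad(n\geq9).
\end{equation}
Dividing by $P_n$ and summing, we see from \eqref{eq:Pn} that $q_n/P_n$ is bounded.

(ii) and (iii). We omit $\theta$, and put $M_n=\min_{m\leq n}\ell_m$. By (i), $\ell_m\asymp\theta\rho^m$. Hence there is an absolute constant $i_0$ such that $M_{n-1}=\ell_{n-i}$ for some $1\leq i\leq i_0$. If a live roll has at least $i_0$ dice showing 1 or 5, the player can set aside exactly $i$ dice. The other live rolls have probability $O((4/5)^n)$, and the loss after them is at most $\theta\leq C\rho^{-n}M_{n-1}$. Since $\varepsilon=(4/5)/\rho$,
\[
\ell_n=\big(\rho+O(\varepsilon^n)\big)M_{n-1}.
\]
Put $\rho_1=(1+\rho)/2$. For all $n$ beyond an absolute constant we get $\ell_n\leq\rho_1M_{n-1}$, and hence $M_n=\ell_n$. For such $n$,
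\[
\ell_{n-i}/\ell_n\geq\max\{1/\rho_1,\ c\rho^{-i}\},
\]
which implies (ii). We also get $\ell_n=\rho\,\ell_{n-1}(1+O(\varepsilon^n))$. Thus $\ell_n\rho^{-n}$ converges to a positive limit, with relative error $O(\varepsilon^n)$. As $q_n=\ell_n(\theta_0)/\theta_0$, (iii) follows.
\end{proof}

Define, for $x\geq 0$ and real $w$,
\[
f(x,w)=\begin{cases}w\,\lambda(1-x/w),&w>x,\\ w-x,&w\leq x.\end{cases}
\]

\begin{lemma}\label{lem:ode}
The function $f$ is continuous, and $1$-Lipschitz in $w$. There is a unique solution of $v'=f(x,v)$ on $[0,\infty)$ with $v(x)=x+1$ for $x\geq296/35$. It satisfies $1\leq v(x)-x\leq8/5$, so it solves \eqref{eq:ode}. Moreover $v(0)>1$.
\end{lemma}

\begin{proof}
The function $\lambda$ is concave and non-decreasing, and equals $\theta$ on $[0,\theta_0]$. Hence it is Lipschitz, with $0\leq\lambda'\leq1$, and $f$ is continuous. For $w>x$ and $\theta=1-x/w$, the derivative of $f$ in $w$ is almost everywhere $\lambda(\theta)+(1-\theta)\lambda'(\theta)\in[0,1]$.

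If $x\geq296/35$ then $1/(x+1)\leq\theta_0$, so $f(x,x+1)=1$. Solving backwards from $296/35$ gives existence and uniqueness.

By Lemma \ref{lem:loss}(i), the function $y=v-x$ satisfies $y'=\beta y-1$, where $\beta(x)\in[\frac58,1]$ and $\beta(x)=1$ for $x\geq296/35$. Thus
\[
y(x)=\int_x^\infty\exp\Big(-\int_x^z\beta\Big)\,dz\in[1,\tfrac85].
\]
Since $y>0$, the function $\beta=f(x,v)/y$ is continuous. As $\beta(0)=\lambda(1)\leq1-h_8$, we get $y(0)>1$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $N\geq9$. Then $V(\tau,n)\geq\tau+G_n$, with equality if $\tau\geq t_N$. If $\tau<t_N$ then $V(\tau,8)>\tau$. Moreover $g_N\geq cN\rho^{-N}$.
\end{lemma}

\begin{proof}
The first inequality holds because cautious strategies are allowed. Insert the function $\tau+G_n$ in the right hand side of \eqref{eq:dpe}. For $n\geq9$ the expectation equals $\tau+G_n$, by \eqref{eq:G}. For $n\leq8$ it equals
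\[
(1-b_n)\tau+m_n+h_ng_N,
\]
which is at most $\tau$ if and only if $\tau\geq(m_n+h_ng_N)/b_n$. Since $m_n$ increases with $n$, Table \ref{table:freq} shows that this bound is largest for $n=8$. By \eqref{eq:mn} it then equals $t_N$.

So $\tau+G_n$ solves the DPE on the set $\{\tau\geq t_N\}$, which the game never leaves before it ends. Minimality of $V$ gives equality on this set. For $\tau<t_N$, the same computation and $V\geq\tau+G$ give $V(\tau,8)>\tau$.

Finally, consider the cautious strategy that follows the minimizers in \eqref{eq:q}. Each of its rounds from $N$ dice ends with hot dice with probability $1-q_N\geq h_N\geq c$. Such a round yields at least $N$ chips, since every die has scored. Hence $g_N\geq N(1-q_N)/q_N\geq cN\rho^{-N}$.
\end{proof}

\begin{lemma}\label{lem:slope}
For $N\geq9$, $\tau\geq0$ and $0\leq y\leq7N$,
\[
W(\tau+y)=W(\tau)+yW'(\tau)+O(1).
\]
\end{lemma}

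\begin{proof}
Let $\sigma$ attain the maximum in \eqref{eq:round} at $(\tau,N)$. On $H$ the payoff is at most $W(\tau)+7N$. Outside $H$ it is at most $\tau+7N\leq W(\tau)-g_N+7N$. Its mean is $W(\tau)$, so $\PP^\sigma(H^c)\leq7N/g_N$.

Now use the same $\sigma$ from the score $\tau+\delta$, with $\delta>0$. Since $W$ is convex and $Y\geq N$ on $H$,
\[
W(\tau+\delta)-W(\tau)\geq\EE^\sigma\big[\one_H\big(W(\tau+\delta+Y)-W(\tau+Y)\big)\big]\geq\delta\,\PP^\sigma(H)\,W'(\tau+N).
\]
Letting $\delta\downarrow0$ and using $W'\leq1$, we obtain $W'(\tau+N)-W'(\tau)\leq7N/g_N$. Seven applications of this bound show that $W'$ varies by at most $49N/g_N$ on $[\tau,\tau+7N]$. By Lemma \ref{lem:threshold}, $N^2/g_N$ is bounded.
\end{proof}

\begin{lemma}\label{lem:round}
Let $N$ be large, $\tau\geq0$ and $1\leq n\leq N$. Put $w=W(\tau)$ and $\theta=1-\tau/w$. Then, uniformly in $N$, $\tau$ and $n$, we have $w\,\ell_n(\theta)\geq cN$ and
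\begin{equation}\label{eq:key}
V(\tau,n)=w+\mu nW'(\tau)-w\,\ell_n(\theta)+O(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $w\theta=w-\tau\geq g_N$, so $\theta\in(0,1]$. Lemmas \ref{lem:loss}(i) and \ref{lem:threshold} give $w\,\ell_n(\theta)\geq cg_N\rho^n\geq cN$.

Fix a strategy $\sigma$ for a round that begins with $n$ dice, and put
\[
z=L_\theta(\sigma)/\ell_n(\theta)\geq1 .
\]
Let $T$ be the number of dice set aside in the live rolls of the round. At the first moment when at least $i$ such dice have been set aside, at most $n-i$ dice are in hand. The conditional expected loss is then at least $\min_{m\leq n-i}\ell_m(\theta)\geq c\rho^{-i}\ell_n(\theta)$. Hence $\PP^\sigma(T\geq i)\leq Cz\rho^i$. Also $\PP^\sigma(H^c)\leq L_\theta(\sigma)/\theta\leq zq_n$. Since $nq_n$ is bounded,
\begin{equation}\label{eq:T}
\EE^\sigma T+n\PP^\sigma(H^c)\leq Cz .
\end{equation}

The live rolls yield at most $7T$ chips. The round has at most $T+1$ rolls, and on $H$ the last one is made with $n-T$ dice. Apply \eqref{eq:hotscore} to each roll, conditionally on the past, and add. With \eqref{eq:T} this gives
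\[
\EE^\sigma[Y\one_H]=\mu\EE^\sigma[(n-T)\one_H]+O(1+\EE^\sigma T)=\mu n+O(z).
\]
Similarly $\EE^\sigma[Y\one_S]\leq7\EE^\sigma T=O(z)$. Furthermore,
\[
w\PP^\sigma(H)+\tau\PP^\sigma(S)=w-wL_\theta(\sigma).
\]
By Lemma \ref{lem:slope}, the expectation in \eqref{eq:round} is therefore
\[
w+\mu nW'(\tau)-z\,w\,\ell_n(\theta)+R,\qquad |R|\leq C_1z,
\]
with $C_1$ absolute.

A strategy with $z=1$ gives the lower bound in \eqref{eq:key}. For large $N$ we have $w\,\ell_n(\theta)\geq C_1$. Then $-z(w\,\ell_n(\theta)-C_1)\leq-w\,\ell_n(\theta)+C_1$ for every $z\geq1$, which gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo}]
Part (a) is contained in Lemma \ref{lem:threshold}, since $G_n>0$ exactly when $n\geq9$.

For (b), take $n=N$ in \eqref{eq:key}. As $V(\tau,N)=w$, we obtain
\begin{equation}\label{eq:balance}
\mu NW'(\tau)=w\,\ell_N(\theta)+O(1).
\end{equation}
If $\tau\geq t_N$, then $W'(\tau)=1$, $w\theta=g_N$ and $\theta\leq\theta_0$. In this case \eqref{eq:balance} reads
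\begin{equation}\label{eq:gq}
g_Nq_N=\mu N+O(1),
\end{equation}
and Lemma \ref{lem:loss}(iii) gives the asymptotics of $g_N$.

For general $\tau$, \eqref{eq:balance} shows that $w\,\ell_N(\theta)=O(N)$. By Lemma \ref{lem:loss}(iii) and \eqref{eq:gq},
\[
\ell_N(\theta)=\frac{\mu N}{g_N}\,\lambda(\theta)\big(1+O(1/N)\big).
\]
Hence $W'(\tau)=w\lambda(\theta)/g_N+O(1/N)$, uniformly in $\tau$. In terms of the Lipschitz function $v_N(x)=W(xg_N)/g_N$, this says
\[
v_N'(x)=f(x,v_N(x))+O(1/N).
\]
For large $N$ we have $t_N\leq9g_N$, so $v_N=v$ on $[9,\infty)$. Gronwall's inequality, applied backwards on $[0,9]$, yields $\sup|v_N-v|=O(1/N)$. Taking $x=0$ gives the asymptotics of $V_N$. The bounds on $\kappa$ follow from $1<v(0)\leq8/5$ and from the estimate $1.04<K<1.27$ proved in the appendix.

For (c), let $n_0=m_0+3$, and let $k$ be a live outcome of $n\geq n_0$ dice. Take $j\in J(k)$ with $|j|$ smallest. This is a single 1 or 5 if $k$ contains one, and a triple otherwise. Let $j'\in J(k)$ have $|j'|=|j|+i$ with $i\geq1$, and put $m=n-|j|\geq m_0$. Since $V$ is non-decreasing and $1$-Lipschitz in $\tau$, and $s(j')\leq7(i+3)$,
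\begin{align*}
V(\tau+s(j),m)-V(\tau+s(j'),m-i)&\geq V(\tau,m)-V(\tau,m-i)-7(i+3)\\
&\geq w\big(\ell_{m-i}(\theta)-\ell_m(\theta)\big)-Ci\\
&\geq(cN-C)\,i .
\end{align*}
We used Lemma \ref{lem:round} in the last two steps, and Lemma \ref{lem:loss}(ii) in the last one. For large $N$ the right hand side is positive, so $j'$ is strictly worse than $j$. Among the choices of smallest size, one with the highest score is optimal, by monotonicity in $\tau$. Finally $m\geq9$, so $G_m>0$ and the player should roll.
\end{proof}

Since $V_N/g_N\to v(0)>1$, cautious play has the right order of magnitude but loses a fixed fraction of the value. Even with very many dice, the player must sometimes risk her whole score.

\section{Related games}\label{section:other}

\subsection{Ten Thousand with limited resigning}

In \cite{CM} the value for five dice is computed as the resigning actions are added one at a time. The following result is the counterpart for $N$ dice.

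For a live outcome $k$, let $\bar k$ be the largest element of $J(k)$, which consists of all the scoring dice. Let $V_{N,r}$ be the value of the game in which at most $r$ dice may be resigned in each roll, that is, in which $j$ must satisfy $|\bar k|-|j|\leq r$. The case $r=0$ is the stop-or-roll game of \cite{CM}, and $r=N$ is the full game.

\begin{thm}\label{thm:r}
Uniformly in $N\geq1$ and $0\leq r\leq N$, we have $V_{N,r}\asymp N(81/80)^r$.
\end{thm}

\begin{proof}
An outcome has at most eight non-scoring dice, so a live roll leaves at most $r+8$ dice in hand. By \eqref{eq:fail}, each round ends the game with probability at least $(1-h_N)P_{r+8}\geq c\rho^r$. A round yields at most $7N$ chips, and the upper bound follows.

For $r<12$ the lower bound follows from $V_{N,r}\geq m_N\geq N/2$. For $r\geq12$ we use the following strategy. After a live roll of $n>r$ dice, remove combinations from $\bar k$ one by one, until either one combination is left or at least $r-2$ dice have been resigned. This choice is allowed, and leaves at least $r-2$ dice in hand. Once $n\leq r$, every choice is allowed. From then on follow the minimizers in \eqref{eq:q}, and stop if at most eight dice are left.

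This strategy never busts. A round ends with a stop with probability $p\leq\max\{q_{r-2},q_{r-1},q_r\}\leq C\rho^r$, and $1-p\geq h_N\geq c$. The expected reward is at least $N(1-p)/p\geq cN\rho^{-r}$.
\end{proof}

\subsection{Other scoring tables}

A \emph{scoring table} is a finite set $\cC$ of non-zero vectors of $\Z_+^6$, each with a positive score. Let $\cS$ be the set of sums of elements of $\cC$. The score $s$, the rules, and the quantities $h_n$, $b_n$, $P_n$, $\ell_n$ and $V_N$ are defined as before. We consider two conditions.
\begin{itemize}
\item[(T1)] Some face scores by itself: $e_t\in\cC$ for some $t$.
\item[(T2)] The table is \emph{balanced}: $(1,\dots,1)$ is a linear combination of the elements of $\cC$ in which all coefficients are strictly positive.
\end{itemize}
Let $\Lambda$ be the subgroup of $\Z^6$ generated by $\cC$, and let $A=\Z^6/\Lambda$. Reading the dice of a roll one after another gives a random walk on $A$, whose steps are the classes of $e_1,\dots,e_6$. A roll can be hot only if this walk ends at the origin. The table of Section \ref{section:rules} satisfies (T1) and (T2), and has $A=(\Z/3\Z)^4$.

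Write $A=\Z^d\times F$ with $F$ finite. Under (T2), the $\Z^d$ component of a step has mean zero. Its covariance matrix $\Sigma$ is then non-singular, because the steps generate $A$. Put
\[
\alpha=\frac1{|F|\,(2\pi)^{d/2}\sqrt{\det\Sigma}},
\]
which means $\alpha=1/|A|$ when $d=0$.

\begin{thm}\label{thm:tables}
Assume {\rm(T1)}, {\rm(T2)} and $A\neq\{0\}$. Then
\[
V_N\asymp\begin{cases}
N,&d\geq3,\\
N^{1+\alpha},&d=2,\\
N^{1+\alpha^2/2}\,e^{2\alpha\sqrt N},&d=1.
\end{cases}
\]
If $d=0$, then $\log V_N\asymp N$ for large $N$. If in addition $|A|\geq7$, or every face has a combination made of that face alone, then $V_N\asymp N(1-1/|A|)^{-N}$.

In particular, $V_N/N\to\infty$ if the walk on $A$ is recurrent, and $V_N/N$ is bounded if it is transient.
\end{thm}

Table \ref{table:examples} gives one example of each kind. The proof rests on the following lemma, which does not need (T2).

\begin{table}[ht]
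\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Combinations besides single 1s and 5s&$A$&Order of $V_N$\\ \hline
222,\ 333,\ 444,\ 666&$(\Z/3\Z)^4$&$N(81/80)^N$\\
23,\ 444,\ 666&$\Z\times(\Z/3\Z)^2$&$N^{1+1/(108\pi)}e^{\sqrt{2N/(27\pi)}}$\\
23,\ 46&$\Z^2$&$N^{1+3/(2\pi)}$\\
2346&$\Z^3$&$N$
\end{tabular}
\end{center}
\caption{Growth of the value for four tables. Each combination is written as the list of its faces. The order does not depend on the scores.}
\label{table:examples}
\end{table}

\begin{lemma}\label{lem:product}
Assume {\rm(T1)} and $h_n<1$ for all $n$. Then $V_N\asymp N/\ell_N(1)$.

Let $D$ be such that every combination contains a combination of at most $D$ dice. Let $u_n$ be the probability that a roll of $n$ dice is live and has no face that scores by itself. If
\begin{equation}\label{eq:crit}
\sum_{n>D}\frac{b_n+u_nP_{n-D}}{P_n}<\infty,
\end{equation}
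then $V_N\asymp N/P_N$.
\end{lemma}

\begin{proof}
Write $\ell_n=\ell_n(1)$. This is the smallest probability that a round does not end with hot dice, and $\ell_n\geq P_n>0$ as in \eqref{eq:fail}. A round from $N$ dice yields at most $CN$ chips, and at least $cN$ chips if it ends with hot dice. Thus $V_N\leq CN/\ell_N$.

If $\ell_N\leq1/2$, play $\lfloor1/\ell_N\rfloor$ rounds with a strategy attaining $\ell_N$, and then stop. All these rounds end with hot dice with probability at least $1/4$, so $V_N\geq cN/\ell_N$. If $\ell_N>1/2$, the same bound holds because a single roll yields $cN$ chips on average, by (T1).

Setting aside a smallest combination gives, for $n>D$,
\[
\ell_n\leq b_n+(1-h_n)\ell_{n-1}+u_n\max_{n-D\leq m<n}\ell_m .
\]
So $R_n=\max_{m\leq n}\ell_m/P_m$, which is at least $1$, satisfies
\[
R_n\leq R_{n-1}\left(1+\frac{b_n+u_nP_{n-D}}{P_n}\right).
\]
Under \eqref{eq:crit}, $R_n$ is bounded.
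\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tables}]
Let $e_t\in\cC$. Since $A\neq\{0\}$, some $e_{t'}$ is not in $\Lambda$. The outcome $(n-1)e_t+e_{t'}$ is then not hot, so $h_n<1$. In the appendix we show that
\begin{equation}\label{eq:llt}
h_n=\alpha n^{-d/2}\big(1+O(1/n)\big)\quad(d\geq1),\qquad h_n=\alpha+O(e^{-cn})\quad(d=0),
\end{equation}
and that the return probabilities of the walk satisfy the same estimates. Hence the walk is recurrent exactly when $d\leq2$, as in P\'olya's theorem. Expanding $-\log(1-h_n)$ and summing, we get
\[
-\log P_N=O(1)+\begin{cases}
0,&d\geq3,\\
\alpha\log N,&d=2,\\
2\alpha\sqrt N+\frac12\alpha^2\log N,&d=1,\\
-N\log(1-\alpha),&d=0.
\end{cases}
\]
In all cases $P_{n-D}/P_n$ is bounded, and $b_n+u_n\leq(5/6)^n$ by (T1). So \eqref{eq:crit} reduces to $\sum b_n/P_n<\infty$. This holds if $d\geq1$, and also if $d=0$ and $|A|\geq7$. It holds as well if every face has a combination of its own, because then $b_n=0$ for large $n$. Lemma \ref{lem:product} gives the stated orders.

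There remains the case $2\leq|A|\leq6$. As in \eqref{eq:qupper}, $\ell_n(1)\leq(1-h_n)\ell_{n-1}(1)+(5/6)^n$. Dividing by $P_n$ and summing gives
\[
c\,2^{-N}\leq P_N\leq\ell_N(1)\leq CN(5/6)^N .
\]
The first assertion of Lemma \ref{lem:product} now yields $\log V_N\asymp N$.
\end{proof}

\begin{remark}
When $A$ is trivial the growth can be faster than exponential. A common house rule adds four and five of a kind to the table of Section \ref{section:rules}. For this table, whatever positive scores the new combinations have,
\[
\log V_N=\tfrac12N^2\log\tfrac65+O(N\log N).
\]
Indeed, a roll now fails to be hot exactly when one of the faces $2,3,4,6$ appears once or twice. Hence $1-h_n\asymp n^2(5/6)^n$ and $u_n\leq Cn^22^{-n}$, while $b_n=0$ for $n\geq9$. We can take $D=3$, and $P_{n-3}/P_n\leq C(6/5)^{3n}$. Since $(6/5)^3<2$, condition \eqref{eq:crit} holds, and $V_N\asymp N/P_N$ gives the formula.
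\end{remark}

\section{Conclusions}\label{section:final}

With five dice, resigning is a small refinement of the decision to stop or roll. With many dice it turns a linear value into an exponential one, because each die kept in hand is one more attempt at hot dice. For the tables of Theorem \ref{thm:tables}, the kind of growth depends on the group defined by the combinations and not on their scores.

The threshold in \cite{CM} was suggested by an analogy with pasting conditions in continuous time. As $N$ grows, a continuous problem actually appears: the limiting value function solves \eqref{eq:ode} and joins the line $x+1$ at $296/35$.

We have only bounded $\kappa$, and we have not made $n_0$ and $N_0$ explicit. It would be interesting to know how many dice are needed before the rule in Theorem \ref{teo}(c) takes over, and whether the rule survives in the two-player game.

\section*{Appendix: Two computations on the probability of hot dice}

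\subsection*{Bounds for $K$}

Consider the 80 non-trivial characters used in \eqref{eq:equi}. The eight in which exactly one $\zeta_t$ differs from $1$ have a mean of modulus $r_1=\sqrt{21}/6$. The other 72 have a mean of modulus at most $r_2=1/\sqrt3$. Hence
\[
\sum_{n\geq9}\frac{|h_n-1/81|}{\rho}\leq\frac1{80}\left(\frac{8r_1^9}{1-r_1}+\frac{72r_2^9}{1-r_2}\right)<0.053 .
\]
Put $Q_n=\prod_{m=9}^n(1-h_m)$. Since $1.104<\rho^{-8}<1.105$, we obtain $1.045<Q_n\rho^{-n}<1.166$ for $n\geq 8$. Induction in \eqref{eq:q} gives $q_n\geq Q_n$, and \eqref{eq:qupper} gives
\[
\frac{q_n}{Q_n}\leq1+\sum_{m\geq9}\frac{(2/3)^m}{Q_m}\leq1+\frac{0.675^9}{1.045\cdot0.325}<1.086 .
\]
Therefore $1.04<K<1.27$.

\subsection*{Proof of \eqref{eq:llt}}

Both steps are standard. The first is the fact that a finitely generated semigroup contains the points of its group that lie deep inside its cone; compare Khovanskii \cite{Kh}. The second is the local limit theorem; compare Spitzer \cite{Sp}.

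Let $p=(1/6,\dots,1/6)$, and let $k\in\Lambda$ satisfy $\|k-np\|\leq\delta n$. The vector $k-np$ lies in the linear span of $\cC$, so it is a combination of the elements of $\cC$ with coefficients $O(\delta n)$. By (T2), if $\delta$ is small enough, $k=\sum_{j\in\cC}x_j\,j$ with real coefficients $x_j\geq cn$.

The vector $k-\sum_j\lfloor x_j\rfloor j$ belongs to $\Lambda$ and has bounded norm. There are finitely many such vectors, so it is an integer combination of $\cC$ with bounded coefficients. For large $n$, it follows that $k$ is a combination of $\cC$ with non-negative integer coefficients, that is, $k\in\cS$. Since $\cS\subset\Lambda$, Hoeffding's inequality gives
\[
h_n=\PP(X\in\Lambda)+O(e^{-cn}).
\]

The characters of $A$ are the pairs $(t,\psi)$, with $t\in[-\pi,\pi)^d$ and $\psi$ a character of $F$. If $\varphi(t,\psi)$ is the mean of this character over one step, then
\[
\PP(X\in\Lambda)=\frac1{|F|(2\pi)^d}\sum_\psi\int_{[-\pi,\pi)^d}\varphi(t,\psi)^n\,dt .
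\]
By (T1) one of the steps is $0$, and the steps generate $A$. Hence $|\varphi|<1$ except at the trivial character. This settles the case $d=0$.

For $d\geq1$, only $\psi=1$ and a small ball around $t=0$ contribute, up to $O(e^{-cn})$. In this ball, since the steps have mean zero,
\[
\varphi(t,1)^n=e^{-n\,t\cdot\Sigma t/2}\big(1+\mathrm{i}\,n\,p_3(t)\big)+O\big((n\|t\|^4+n^2\|t\|^6)e^{-cn\|t\|^2}\big),
\]
where $p_3$ is a real cubic form. The term with $p_3$ is odd and integrates to zero. The Gaussian term contributes $\alpha n^{-d/2}+O(e^{-cn})$, and the remainder contributes $O(n^{-d/2-1})$. This proves \eqref{eq:llt}.

\end{document}
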